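# A Short Convergence Proof for Stagewise Differentially Private Zeroth-Order Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods allow a language model to be fine-tuned under differential privacy (DP) using only loss evaluations. Liu et al. introduced two stagewise methods of this kind, DP-ZOSO and its pruned variant DP-ZOPO. Their main theorem states an oracle complexity proportional to $1/(\mu\alpha)$ for accuracy $\alpha$, for weakly convex losses with quadratic growth $\mu$.

This paper gives a short proof with the same step sizes, stage lengths, accuracy and complexity bound. It uses two textbook Gaussian facts and the expansion of one squared distance. It needs no smoothness estimate, variance assumption, proximal argument or cap on the step size.

The original statement needs two repairs. Its assumptions contradict each other on $\mathbb R^d$, so we impose the growth condition on a convex domain. Its conclusion is then false at the clipping threshold chosen in the original proof. We give a sufficient threshold and show by counterexample that both of its terms are needed. The pruned variant also needs a condition on the masks.

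## I. Introduction

Private fine-tuning of a large language model (LLM) is expensive because per-sample gradients must be computed and clipped. Zeroth-order (ZO) methods replace a gradient by a finite difference along a random direction [2]. The direction carries no private information, so only a scalar has to be clipped and perturbed [1], [3], [4].

Liu et al. [1] run this estimator in stages. Each stage halves the step size, doubles the number of steps, and regularizes toward the previous output. Their main result [1, Theorem 2] bounds the error and oracle complexity of this method, and [1, Theorem 4] is the version with pruning.

Their proof splits the gradient error into four parts. It then combines weak convexity, smoothness of the smoothed loss, strong convexity of the regularizer, a proximal optimality condition and an auxiliary noise-free iterate. We show that a bias bound and a second-moment bound are enough.

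**Our contributions.** First, we treat the clipped finite difference as a Lipschitz function of the Gaussian direction. This gives its mean, bias and second moment in a few lines.

Second, we observe that the assumptions already bound the domain, and hence the gradient of the regularizer. A stage is then a plain stochastic subgradient method on a convex function. One inequality handles both algorithms.

Third, we identify what must change in the statement. No loss is both Lipschitz and of quadratic growth on all of $\mathbb R^d$, so the theorem of [1] is vacuously true as printed. We do not count that as a proof, and we work on a convex domain $\Omega$ where the assumptions can hold. The printed statement also leaves the clipping threshold $C$ unspecified, while its proof sets $C^2=2L^2$. On $\Omega$ the conclusion fails for this choice, so no proof can retain it.

The results are as follows:

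- Theorem 1 proves the guarantee of DP-ZOSO, with the schedule and constants of [1], for every $C$ satisfying (11). Remark 1 covers all other $C$.
- Theorem 2 does the same for DP-ZOPO when the masks leave a nearly optimal point within reach.
- Proposition 1 shows that both terms of (11) are needed, up to constants, when there are at most $d$ directions per step.

## II. Background and Related Work

### A. DP Zeroth-Order Fine-Tuning

Scalar clipping with scalar noise appears in DPZero [3], in Tang et al. [4], and in [1]. DPZero is analyzed for smooth losses and spherical directions, by conditioning on the event that nothing is clipped. The use of concentration to bound the second moment of a two-point estimator comes from Shamir [5], and [1] uses concentration as well. We keep this tool and bound the bias directly, without conditioning. We know of no other proof of the theorem of [1].

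### B. Stagewise Optimization

The one-step inequality we use is classical [6]. The halving schedule and its induction go back to Hazan and Kale [7]. Chen et al. [8] apply projected subgradient steps to regularized stages of a weakly convex problem. Yuan et al. [9] analyze proximal stages under the Polyak–Łojasiewicz (PL) condition on a convex domain, and the proof in [1] follows their route.

The closest argument to ours is that of Guo, Yan and Yang [10], who use explicit projected steps and a second-moment bound. They treat unbiased first-order gradients and obtain high-probability bounds using shrinking balls. We apply these standard ideas to the biased private ZO estimator, on one fixed domain and in expectation.

### C. Clipping Bias

Koloskova et al. [11] prove that a fixed threshold creates an error floor for first-order SGD. Bao et al. [12] design a private ZO method that reduces clipping error. Gollapudi et al. [13, Proposition 2.1] show that, as the ZO scale tends to zero, scalar clipping reweights the per-sample gradients. Our first counterexample applies this known mechanism to the schedule of [1].

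## III. Preliminary

### A. Private Fine-Tuning

The dataset $\mathcal D$ has $n$ samples, and $f(\theta,x)$ is the loss of $\theta\in\mathbb R^d$ on a sample $x$. A run has $T$ steps in total, each using $m$ samples and $P$ directions. For a privacy budget $(\epsilon,\delta)$, the noise multiplier of [1] is

$$\sigma^2=\frac{c_2^2P^2m^2T\log(P/\delta)}{\epsilon^2n^2},\tag{1}$$

where $c_2$ is the constant of the privacy accountant. We use (1) only as the definition of $\sigma$ and do not revisit the privacy analysis.

### B. Zeroth-Order Optimization

Let $v\sim N(0,I_d)$. The following two facts are our only imported tools.

**Lemma 1.** *Let $h:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz.*

1. *(Stein's identity [14].)* $\mathbb E[h(v)v]=\mathbb E[\nabla h(v)]$, *where the gradient exists almost everywhere.*
2. *(Gaussian concentration [15, Theorem 2.26].)* $\mathbb P(|h(v)-\mathbb Eh(v)|\ge t)\le2e^{-t^2/(2L^2)}$ *for all $t\ge0$.*

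**Definition 1 (Gaussian smoothing).** For $\beta>0$, put $f_\beta(\theta,x)=\mathbb Ef(\theta+\beta v,x)$, and let $f_\beta(\theta)$ be its average over $\mathcal D$. Stage $s$ uses a scale $\beta_s>0$, and we write $F_s=f_{\beta_s}$.

**Definition 2 (Weak convexity).** A function is $\rho$-weakly convex if adding $\frac\rho2\|\cdot\|^2$ makes it convex.

Averaging translates of a function preserves both its Lipschitz constant and its weak convexity. Hence $F_s$ inherits both properties from the losses.

**Assumption 1.** Each $f(\cdot,x)$ is $L$-Lipschitz and $\rho$-weakly convex.

**Assumption 2.** There are a closed convex set $\Omega$, a point $\theta^*\in\Omega$ and a number $\mu>0$ with $\rho\le2\mu/7$ such that, in every stage,

$$2\mu\|\theta-\theta^*\|^2\le F_s(\theta)-F_s(\theta^*)\qquad(\theta\in\Omega).\tag{2}$$

Inequality (2) is what [1] calls the $\mu$-PL condition. The appendix of [1] also uses the Lipschitz property of $f$ itself, and it imposes the bound on $\rho$ in the form $\lambda<1/\rho$ with $\lambda=7/(2\mu)$.

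The right side of (2) is at most $L\|\theta-\theta^*\|$. Thus $\|\theta-\theta^*\|\le L/(2\mu)$ on $\Omega$, and

$$\operatorname{diam}\Omega\le L/\mu.\tag{3}$$

This is why the choice $\Omega=\mathbb R^d$ in [1] is impossible. The analogous conflict for strongly convex losses is discussed in [16]. Our use of a domain follows [9].

## IV. Methodology

Section IV-A bounds the private gradient estimator. Section IV-B treats DP-ZOSO, and Section IV-C treats DP-ZOPO. All their proofs are in Appendix A.

### A. The Private Zeroth-Order Gradient

At a point $\theta$ and scale $\beta$, define

$$h_x(v)=\frac{f(\theta+\beta v,x)-f(\theta-\beta v,x)}{2\beta},$$

and let $\hat h_x(v)$ be this number clipped to $[-C,C]$. Independently draw a uniform $m$-element minibatch $\xi$, directions $v_p\sim N(0,I_d)$ and noises $z_p\sim N(0,\sigma^2C^2)$. The estimator of [1] is

$$g(\theta)=\frac1P\sum_{p=1}^P\frac1m\Big(\sum_{x\in\xi}\hat h_x(v_p)+z_p\Big)v_p.\tag{4}$$

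It costs $2Pm$ loss evaluations. The privacy noise in (4) has second moment

$$\nu=\frac{d\sigma^2C^2}{Pm^2}=\frac{dc_2^2C^2PT\log(P/\delta)}{\epsilon^2n^2}.\tag{5}$$

**Lemma 2.** *If each loss is $L$-Lipschitz, then at every $\theta$,*

$$\|\mathbb Eg\|\le L,\qquad\|\mathbb Eg-\nabla f_\beta(\theta)\|\le2Le^{-C^2/(2L^2)},\qquad\mathbb E\|g\|^2\le L^2+\frac{7dL^2}P+\nu.$$

### B. Stagewise Fine-Tuning

Put $\lambda=7/(2\mu)$ and fix $\theta^0\in\Omega$. Stage $s$ of DP-ZOSO has the objective

$$\phi_s(\theta)=F_s(\theta)+\frac1{2\lambda}\|\theta-\theta^{s-1}\|^2.$$

It starts from $\theta_0=\theta^{s-1}$, uses (4) at scale $\beta_s$, and computes

$$\theta_{t+1}=\Pi_\Omega\Big[\theta_t-\eta_s\Big(g(\theta_t)+\frac{\theta_t-\theta_0}\lambda\Big)\Big],\qquad\theta^s=\frac1{T_s}\sum_{t=1}^{T_s}\theta_t.\tag{6}$$

Here $\Pi_\Omega$ is the Euclidean projection, which is post-processing when $\Omega$ is public. The averaged output is the one analyzed in the appendix of [1]. The pseudocode there returns the last iterate, which we treat in Appendix C. Set

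$$G^2=7L^2\Big(1+\frac dP\Big)+\nu,\qquad\Delta_s=\eta_sG^2+\frac{4L^2}\mu e^{-C^2/(2L^2)}.\tag{7}$$

**Lemma 3.** *Suppose that Assumption 1 and (3) hold, $\rho\le1/\lambda$, and $\eta_sT_s=\lambda$. Conditionally on the earlier stages, every $u\in\Omega$ satisfies*

$$\mathbb E\phi_s(\theta^s)\le\frac1{T_s}\sum_{t=1}^{T_s}\mathbb E\phi_s(\theta_t)\le F_s(u)+\frac{\|\theta^{s-1}-u\|^2}\lambda+\Delta_s.\tag{8}$$

**The schedule.** Let $\alpha_0\ge2\mu\|\theta^0-\theta^*\|^2$. By (2), any upper bound on the initial gap qualifies. For $0<\alpha<\alpha_0$, put $\alpha_s=\alpha_0/2^s$ and $S=\lceil\log_2(\alpha_0/\alpha)\rceil$, so that $\alpha/2<\alpha_S\le\alpha$. The schedule of [1] is

$$\eta_s=\kappa\alpha_s,\qquad T_s=\frac\lambda{\eta_s},\qquad\kappa=\min\Big\{\frac{Pm}{7\gamma^2},\frac{Pme}{56dC^2},\frac{Pm}{448d\beta_S^2L^4},\frac1{7\nu}\Big\}.\tag{9}$$

As in [1], the $T_s$ are taken to be integers. There $\gamma^2$ bounds a gradient variance, while here $\gamma$ may be any positive number.

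Equation (9) is implicit, because $\nu$ depends on $T=\sum_sT_s$. However, $\kappa T=\lambda\sum_s\alpha_s^{-1}$ does not depend on $\kappa$, so neither does $\kappa\nu$. The schedule therefore exists exactly when $\kappa\nu\le1/7$, that is, when

$$7dc_2^2C^2P\log(P/\delta)\,\lambda\sum_{s=1}^S\alpha_s^{-1}\le\epsilon^2n^2.\tag{10}$$

In that case the minimum $\kappa_0$ of the first three entries solves (9), and we take $\kappa=\kappa_0$. It is the only solution unless (10) is an equality.

**Theorem 1 (DP-ZOSO).** *Under Assumptions 1 and 2, run (6) with the schedule (9) and any threshold satisfying*

$$C^2\ge L^2\max\Big\{m\Big(1+\frac Pd\Big),\;2\ln\frac{80L^2}{\mu\alpha}\Big\}.\tag{11}$$

*Then*

$$\mathbb E[\phi_S(\theta^S)-\phi_S(\theta^*)]\le\alpha\qquad\text{and}\qquad\mathbb E[F_S(\theta^S)-F_S(\theta^*)]\le\alpha.\tag{12}$$

*The number of loss evaluations is*

$$O\Big(\frac{\gamma^2+dC^2+d\beta_S^2L^4}{\mu\alpha}\Big).$$

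This implies the complexity bound of [1], whose numerator has the additional term $dC^2P^2m\log(P/\delta)/(\epsilon^2n^2)$. The effect of privacy is to limit the attainable accuracy through (10).

**Remark 1.** For arbitrary $C>0$, the bounds (12) hold with $\Gamma\alpha$ in place of $\alpha$, where

$$\Gamma=\max\Big\{1,\;\frac{m(1+P/d)L^2}{C^2},\;\frac{80L^2}{\mu\alpha}e^{-C^2/(2L^2)}\Big\}.$$

Condition (11) says that $\Gamma=1$. Appendix A proves this more general form.

### C. Stagewise Fine-Tuning with Pruning

Before stage $s$, DP-ZOPO selects a diagonal $0/1$ mask $M_s$ with at most $rd$ ones, where $r$ is the largest pruning rate ($r_S$ in [1]). The mask may depend on the past. Unit weights are also the case treated by the proof in [1].

Directions are now $M_sv$, so the smoothed loss $F_s(\theta)$ is the dataset average of $\mathbb E_vf(\theta+\beta_sM_sv,x)$. The projection in (6) is onto

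$$\Omega_s=\Omega\cap(\theta^{s-1}+\operatorname{range}M_s).$$

Let $\pi_s=\min_{u\in\Omega_s}F_s(u)-F_s(\theta^*)$ be the error forced by the frozen coordinates.

**Theorem 2 (DP-ZOPO).** *Suppose that Assumptions 1 and 2 hold almost surely for these $F_s$, and that*

$$\mathbb E\pi_s\le\alpha_s/32\qquad(1\le s\le S).\tag{13}$$

*Then Theorem 1 holds for DP-ZOPO with $d$ replaced by $rd$ in the schedule, the threshold and the complexity.*

**Remark 2.** Condition (13) is absent from [1]. Since $\theta^s\in\Omega_s$, the stagewise bounds $\mathbb E[F_s(\theta^s)-F_s(\theta^*)]\le\alpha_s$ asserted there would themselves imply (13) with $1$ in place of $1/32$. For a static mask $M$ and $\Omega\subseteq\theta^0+\operatorname{range}M$, we have $\pi_s=0$.

## V. Counterexamples

Two steps in [1] account for the difference between $C^2=2L^2$ and (11). The proof of its Lemma 5 discards an inner product as though the clipped estimator were unbiased. Its Lemma 4 divides the variance due to the directions by $Pm$, although the minibatch shares only $P$ directions. Each step affects the conclusion.

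**Proposition 1.** *There are an absolute constant $c>0$ and two families of convex instances with the following properties. Each family has $d=P=S=1$ and fixed $L$ and $\mu$, and uses the schedule (9). For every $C\ge1$, both inequalities in (12) fail:*

1. *in the first family, where $m=1$, for every $\alpha\le ce^{-C^2}$ that makes $T_1$ an integer;*
2. *in the second family, whenever $C^2\le cm$, for some $\alpha=\Theta(C^2/m)$.*

*The instances satisfy Assumptions 1 and 2. They also satisfy the smoothness and variance assumptions of [1] and its step-size cap $\eta_s\le\beta_s/(\sqrt dL)$.*

Thus a guarantee for all instances requires $C^2$ to grow at least like $\ln(1/\alpha)$ and at least like $m$. The proof is in Appendix B.

## VI. Conclusion

The convergence of DP-ZOSO and DP-ZOPO follows from one estimate of the private gradient and one squared-distance inequality. The schedule and complexity formula of [1] are retained. The repairs are a bounded domain, a larger clipping threshold and, for pruning, a condition on the masks.

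Several limitations remain. Through $C^2$, the complexity depends on $m$ and on $\ln(L^2/(\mu\alpha))$. We do not claim that (11) is sharp for $P>d$, and we do not analyze the rank-weighted masks used in some experiments of [1]. Our function-value bound for the last iterate loses a logarithm.

## Appendix

Appendix A contains the whole proof of Theorems 1 and 2. It does not depend on Appendices B and C.

### A. Complete Proof

**Proof of Lemma 2.** Fix $x$. The function $h=h_x$ is odd and $L$-Lipschitz in $v$, so $\mathbb P(|h|\ge t)\le2e^{-t^2/(2L^2)}$. By Stein's identity, the symmetry of $v$ and dominated convergence,

$$\mathbb E[hv]=\mathbb E\nabla f(\theta+\beta v,x)=\nabla f_\beta(\theta,x).$$

Both $\hat h$ and $h-\hat h$ are $1$-Lipschitz functions of $h$, and $h-\hat h$ vanishes on the open set $\{|h|<C\}$. Stein's identity therefore gives

$$\|\mathbb E[\hat hv]\|\le L,\qquad\|\mathbb E[(h-\hat h)v]\|\le L\,\mathbb P(|h|\ge C)\le2Le^{-C^2/(2L^2)}.$$

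The noise has mean zero, so averaging over $x$ proves the first two claims.

Next, $\mathbb Eh^4\le\int_0^\infty8t^3e^{-t^2/(2L^2)}\,dt=16L^4$ and $\mathbb E\|v\|^4=d(d+2)\le3d^2$. Cauchy–Schwarz yields $\mathbb E\|\hat hv\|^2\le7dL^2$.

Given $\xi$, the vector $g$ is the average of $P$ independent copies of a vector $Y$. Convexity over the minibatch and independence of the noise give $\|\mathbb E[Y\mid\xi]\|\le L$ and $\mathbb E[\|Y\|^2\mid\xi]\le7dL^2+P\nu$. Hence $\mathbb E\|g\|^2\le L^2+(7dL^2+P\nu)/P$. ∎

**Proof of Lemma 3.** Write $w_t=g(\theta_t)+(\theta_t-\theta_0)/\lambda$, and let $\mathbb E_t$ denote expectation given the history up to $\theta_t$. By (3), the second summand of $w_t$ has norm at most $2L/7$. Lemma 2 then gives

$$\mathbb E_t\|w_t\|^2\le\Big(\frac{9L}7\Big)^2+\frac{7dL^2}P+\nu\le G^2,\qquad\|\mathbb E_tw_t-\nabla\phi_s(\theta_t)\|\le2Le^{-C^2/(2L^2)}.$$

The function $\phi_s$ is convex because $\rho\le1/\lambda$. Projection does not increase the distance to $u$, and $\|\theta_t-u\|\le L/\mu$. Therefore

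$$\begin{aligned}\mathbb E_t\|\theta_{t+1}-u\|^2&\le\|\theta_t-u\|^2-2\eta_s\langle\mathbb E_tw_t,\theta_t-u\rangle+\eta_s^2G^2\\&\le\|\theta_t-u\|^2-2\eta_s\big(\phi_s(\theta_t)-\phi_s(u)\big)+\eta_s\Delta_s.\end{aligned}\tag{14}$$

We may assume $\phi_s(u)\le\phi_s(\theta_0)$, since otherwise replacing $u$ by $\theta_0$ lowers the right side of (8). Sum (14) over $t=0,\dots,T_s$, where the last step is taken only in the analysis. Drop the nonnegative term $\phi_s(\theta_0)-\phi_s(u)$ and divide by $2\eta_sT_s=2\lambda$:

$$\frac1{T_s}\sum_{t=1}^{T_s}\mathbb E\phi_s(\theta_t)\le\phi_s(u)+\frac{\|\theta_0-u\|^2}{2\lambda}+\frac{T_s+1}{2T_s}\Delta_s.$$

This implies the second inequality in (8). The first is Jensen's inequality. ∎

**Proof of Theorem 1 and Remark 1.** The second and fourth entries of (9), together with $\alpha<2\alpha_s$, give

$$\Delta_s\le\Big(\frac e8\cdot\frac{m(1+P/d)L^2}{C^2}+\frac17\Big)\alpha_s+\frac{\Gamma\alpha}{20}\le\frac35\Gamma\alpha_s.\tag{15}$$

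Suppose that $2\mu\mathbb E\|\theta^{s-1}-\theta^*\|^2\le\Gamma\alpha_{s-1}$, which holds for $s=1$. By (2) and Lemma 3 with $u=\theta^*$,

$$2\mu\mathbb E\|\theta^s-\theta^*\|^2\le\mathbb E[\phi_s(\theta^s)-F_s(\theta^*)]\le\frac{\Gamma\alpha_{s-1}}7+\frac35\Gamma\alpha_s\le\Gamma\alpha_s.\tag{16}$$

So (16) holds for every $s$. Since $\phi_S\ge F_S$, the quantity $\mathbb E[\phi_S(\theta^S)-F_S(\theta^*)]$ dominates both left sides of (12).

Finally, $\sum_s\alpha_s^{-1}<2/\alpha_S<4/\alpha$. The number of evaluations is therefore

$$2PmT=\frac{2Pm\lambda}{\kappa_0}\sum_{s=1}^S\alpha_s^{-1}<\frac{28}{\mu\alpha}\max\Big\{7\gamma^2,\frac{56dC^2}e,448d\beta_S^2L^4\Big\}.\qquad∎$$

**Proof of Theorem 2.** Condition on the past and on $M_s$. Stage $s$ is then (6) on $\Omega_s$, in at most $rd$ variables. The restricted losses satisfy Assumption 1, and $\Omega_s$ satisfies (3). Since $G^2$ increases with the dimension, Lemma 3 and (15) apply with $rd$ in place of $d$ and $\Gamma=1$.

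Let $u$ minimize $F_s$ on $\Omega_s$. Then $2\mu\|u-\theta^*\|^2\le\pi_s$ by (2), and Young's inequality gives

$$\|\theta^{s-1}-u\|^2\le\tfrac98\|\theta^{s-1}-\theta^*\|^2+9\|u-\theta^*\|^2.$$

The induction step (16) becomes

$$\mathbb E[\phi_s(\theta^s)-F_s(\theta^*)]\le\frac{16}7\mathbb E\pi_s+\frac9{56}\alpha_{s-1}+\frac35\alpha_s\le\Big(\frac1{14}+\frac9{28}+\frac35\Big)\alpha_s<\alpha_s.$$

The conclusion and the count of evaluations follow as before. ∎

### B. Proof of Proposition 1

In both families take $\beta_1=1$, $\gamma=2$, $\theta^0=\theta^*$ and $\alpha_0=2\alpha$, and write $\eta=\eta_1$. Choose $n\ge m$ divisible by $3$ and large enough for (10).

The domain will be a unit interval with the global minimizer $\theta^*$ of $F_1$ at one end. In both cases $F_1''$ is positive and continuous, so (2) holds for a fixed $\mu\le1$. Smoothing an $L$-Lipschitz loss at scale $1$ makes it $L$-smooth, because $f_1''(\theta,x)=\mathbb E[f'(\theta+v,x)v]$. The per-sample derivatives below differ from their average by at most $\gamma$.

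Since $\theta^0=\theta^*$, both errors in (12) are at least $2\mu\mathbb E|\theta^1-\theta^*|^2$.

**1) Clipping bias.** Let $f(\theta,x)=\sqrt{1+\theta^2}+x\theta$, with $x=2$ for one third of the data and $x=-1$ for the rest. Then $L=3$ and $\theta^*=0$. Take $\Omega=[0,1]$. At $\theta=0$ we have $h_x(v)=xv$, so Stein's identity gives

$$\mathbb Eg(0)=-b,\qquad b=\tfrac23\mathbb P(C/2\le|v|<C)\ge\tfrac14e^{-C^2/2}.$$

Since $0<f''\le1$, we have $|\partial_\theta h_x(v)|\le|v|$, so $\mathbb Eg(\theta)$ is $1$-Lipschitz. As $\lambda\ge1$, it follows that $\mathbb E_tw_t\le-b+2\theta_t$, and hence $(1-\theta_t)\mathbb E_tw_t\le-b+3\theta_t$.

Let $\alpha\le b$. The schedule gives $\kappa\le1/(448\cdot81)$. Thus $\eta\le1/6$, which meets the step-size cap, and $\eta G^2\le(126\kappa+1/7)\alpha\le b$.

Put $y_t=\mathbb E[1-(1-\theta_t)^2]$, so that $y_0=0$ and $\mathbb E\theta_t\le y_t\le2\mathbb E\theta_t$. Expanding the squared distance to the point $1\in\Omega$ gives

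$$y_{t+1}\ge y_t+2\eta(b-3\mathbb E\theta_t)-\eta^2G^2\ge(1-6\eta)y_t+\eta b.$$

Since $\eta T=\lambda\ge1$, we get $y_t\ge\frac b6(1-e^{-6\eta t})\ge b/12$ for $t\ge T/2$. Averaging yields $\mathbb E\theta^1\ge b/48$. The error is therefore at least $2\mu(b/48)^2\ge2\mu e^{-C^2}/192^2$. This proves the first claim for small enough $c$.

**2) Shared directions.** Let every loss be $f(\theta)=\ln(e^{2\theta}+e^{-\theta})$, so $L=2$. Let $\theta^*$ minimize $F_1$, and take $\Omega=[\theta^*-1,\theta^*]$.

Fix an integer $T\ge2\lambda$, so that $\eta=\lambda/T\le1/2$ meets the step-size cap. The schedule produces these values when $\alpha=\eta/\kappa_0$. For $C\ge1$, this gives $\alpha=\Theta(C^2/m)$.

At $\theta^*$, the finite difference satisfies $h(v)/v\to1/2$ as $v\to\infty$. Choose $R\ge1/\eta$ such that $h(v)\ge1$ for all $v\ge R$. If the first step has $v\ge R$ and $z\ge0$, then $g(\theta_0)\ge1/\eta$, so $\theta_1=\theta^*-1$. Every iterate is at most $\theta^*$, so $|\theta^1-\theta^*|\ge1/T$ on this event.

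The error is therefore at least $\mu\,\mathbb P(v\ge R)/T^2$. This is positive and independent of $m$, $C$ and $n$, so it exceeds $\alpha$ when $C^2/m$ is small enough. ∎

### C. The Last Iterate

**Proposition 2.** *Under the hypotheses of Theorem 1, suppose that $T_1\ge14$ and that every stage returns $\theta^s=\theta_{T_s}$. Then the average of the final stage still satisfies (12), and the last iterate satisfies*

$$2\mu\mathbb E\|\theta^S-\theta^*\|^2\le\alpha,\qquad\mathbb E[\phi_S(\theta^S)-\phi_S(\theta^*)]\le\alpha(2+\ln T_S).$$

**Proof.** In stage $s$, put $a_t=2\mu\mathbb E\|\theta_t-\theta^*\|^2$. By (2), $\mathbb E[\phi_s(\theta_t)-\phi_s(\theta^*)]\ge a_t-a_0/14$. Since $4\mu\eta_s=14/T_s\le1$, inequality (14) gives

$$a_{t+1}\le\Big(1-\frac{14}{T_s}\Big)a_t+\frac{14}{T_s}\Big(\frac{a_0}{14}+\frac{\Delta_s}2\Big).$$

If $a_0\le2\alpha_s$, then $a_{T_s}\le(e^{-14}+\frac1{14})a_0+\Delta_s/2\le\alpha_s$. Induction proves the distance bound. Lemma 3 then applies to the average of the final stage exactly as in (16).

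For the last claim we use the suffix argument of Shamir and Zhang [17]. Let $A_k$ be the mean of $\mathbb E\phi_S(\theta_t)$ over $T_S-k\le t\le T_S$. Summing (14) over this range with $u=\theta_{T_S-k}$ gives $A_k\le\mathbb E\phi_S(\theta_{T_S-k})+\Delta_S/2$. Hence

$$kA_{k-1}=(k+1)A_k-\mathbb E\phi_S(\theta_{T_S-k})\le kA_k+\Delta_S/2.$$

Thus $A_0\le A_{T_S-1}+\frac12\Delta_S(1+\ln T_S)$. By (8) and (15), $A_{T_S-1}\le F_S(\theta^*)+\alpha$ and $\Delta_S\le\frac35\alpha$. Since $\phi_S(\theta^*)\ge F_S(\theta^*)$, the claim follows. ∎
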